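# FEEDBACK TRACKING OF SPARSE GAUSSIAN INNOVATIONS WITH A CONSTANT NUMBER OF SENSORS PER SUPPORT CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how few sensors are needed to track a random walk in $\mathbb R^n$ when measurement vectors of bounded energy may be chosen from earlier data. The initial state is known. Each innovation is Gaussian with at most $s$ active components of comparable variance, and at most $\lambda$ components leave the active set per step. The active sets are unknown and otherwise arbitrary, but fixed in advance. We prove that $m\ge C\lambda$ sensors suffice, for an absolute constant $C$. At all times, a polynomial-time filter has mean squared error within a factor $O((1+s/m)\log^4 n)$ of the largest innovation and noise energy of one step. The order $\lambda$ is necessary. Without feedback, $O(\lambda)$ sensors incur a power of $n/s$ when the noise is as strong as the innovations. The method lets many adaptive searches share each measurement. It also gives $\ell_2/\ell_2$ recovery of a fixed vector, with constant success probability, from $O(s)$ adaptive measurements whenever $s\ge(\log n)^{\Omega(1)}$. This removes the $\log\log$ factor in the bound of Indyk, Price and Woodruff.

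***Index Terms***— dynamic sparse signals, adaptive compressed sensing, feedback, sensor networks

## 1. INTRODUCTION

Every active node of a wireless sensor network spends power and bandwidth, so the number of measurements per time instant is the resource to save. Compressed sensing reduces this number to about $s\log(n/s)$ for a snapshot with $s$ significant components out of $n$. A tracker also knows the past, and should need fewer.

Karseras, Leung and Dai [1] pursued this idea with a Kalman filter whose innovations follow a sparse hierarchical prior. In one experiment they start from a known state and follow 30 active components with 28 sensors, while the support changes only twice. This suggests that sensors are needed mainly to pay for changes of support. Their guarantees concern a single noiseless snapshot and do not say what a change costs.

We determine the order of this cost when the fusion centre can steer the sensors. For Gaussian innovations of comparable variance, and an error bound with polylogarithmic overhead, it is a constant number of measurements per change, whatever the dimension.

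A new component carries about $\log n$ bits of location information, while a first measurement of it reveals very few. The best adaptive searches known to us take about $\log\log n$ measurements per component [2, 3]. We show that searches at different stages can occupy different digits of the same measurement. The leading digits are removed later, when the search that owns them has finished. A second argument shows that these searches keep up with a moving signal indefinitely.

Section 2 gives the model and discusses earlier work. Section 3 describes the search and the filter and states their guarantees. Section 4 contains the proofs.

## 2. SYSTEM MODEL

We use the state-space model of [1]:

$$x_t=x_{t-1}+q_t, \tag{1}$$

$$y_t=\Phi_t x_t+n_t. \tag{2}$$

Here $x_0\in\mathbb R^n$ is known, $\Phi_t\in\mathbb R^{m\times n}$ and $n_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. All innovation and noise entries are independent. The innovation $q_t$ vanishes outside an *active set* $T_t$. On $T_t$ its entries are centred Gaussians with variances in $[\sigma_q^2,\kappa\sigma_q^2]$, where $\sigma_q>0$. The sets and variances form an unknown deterministic sequence with

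$$|T_t|\le s,\qquad |T_t\setminus T_{t+1}|\le\lambda, \tag{3}$$

for integers $1\le\lambda\le s\le n$. When $\lambda=s$, the support may change completely at every step. The state itself need not be sparse.

Every row of $\Phi_t$ must have squared norm at most $n/m$, which is the mean row energy of the Gaussian matrices in [1]. A filter *with feedback* chooses $\Phi_t$ from $y_1,\dots,y_{t-1}$ and its own random bits. A filter *without feedback* uses the random bits alone. Either kind computes $\hat x_t$ from the data up to time $t$, and its error is

$$\mathcal E=\sup\ \sup_{t\ge1}\ \mathbb E\|x_t-\hat x_t\|^2 .$$

The outer supremum is over the admissible sets and variances. Unmarked norms are Euclidean.

### 2.1. Recursive sparse tracking

Recursive methods are surveyed in [4]. The time-invariant bounds for Modified-CS [5] assume a restricted isometry of order at least the sparsity of the state. Steady-state bounds for $\ell_1$ dynamic filtering appear in [6], and Bayesian message passing is developed in [7]. The scheme in [8] exploits sparse changes using a logarithmic number of sensors per change and periodic error resets.

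Feedback has been used to select the number of measurements [9] and to allocate sensing effort to moving targets [10]. We know of no earlier guarantee for (1)–(3) that combines polylogarithmic overhead with a number of sensors independent of $n$.

### 2.2. Adaptive sensing of one snapshot

Choosing measurements from a sparse Bayesian posterior was proposed in [11]. The benefits and limits of focusing a fixed energy budget are studied in [12, 13].

Indyk, Price and Woodruff [2] obtained $\ell_2/\ell_2$ recovery from $O(s\log\log(n/s))$ adaptive measurements. They isolate a large coordinate in a random set and shrink that set repeatedly. Each step raises the signal-to-noise ratio, so the next step can shrink the set much further. Later improvements [3] retain the $\log\log$ term. A lower bound of order $\log\log n$ holds for one component [14], and bounds for limited rounds of adaptivity are given in [15].

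We borrow the shrinking step from [2]. Reading a location from a complex phase is familiar from sparse Fourier algorithms [16], and superposition with successive cancellation goes back to Cover [17]. The obstacle to combining them is that our superposed signals have unknown real amplitudes and cannot be cancelled when they are received.

## 3. FEEDBACK FILTER WITH SHARED MEASUREMENTS

A *query* $\phi$ to a vector $z$ returns

$$\langle\phi,z\rangle+\sigma_0\|\phi\|w, \tag{4}$$

where $w$ is a fresh standard Gaussian. After rescaling its row and subtracting the prediction, one sensor in (2) makes one query to $z=x_t-\hat x$, with $\sigma_0^2=m\sigma^2/n$. A complex linear form takes two queries.

### 3.1. The batch search

Let $z$ be fixed. The input consists of sets $S_1,\dots,S_K$, called *blocks*, of size at most $N$, where $N\ge1$. The aim is to find the dominant coordinate of each block that has one. Fix a large odd constant $B$ and put

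$$r=100,\qquad B_j=B^{2^j},\qquad P_j=(B_j/B)^r,\qquad L=\max\{j:P_j\le N^2\}.$$

**Scaling.** For each $b$, query a standard Gaussian vector supported on $S_b$. If the answer is $y$, set $\nu_b=|y|+\sigma_0\sqrt N$, and let $v_b$ be the restriction of $z/\nu_b$ to $S_b$. If $S_b$ is empty or $\nu_b=0$, drop the block and put $v_b=0$.

**Labels.** At each level $0\le j\le L$, give each $i\in S_b$ an independent label $h_{b,j}(i)\in\mathbb C^r$, whose entries are independent uniform $B_j$-th roots of unity. The *level-$j$ cells* of the block are the classes of indices whose labels agree at all levels below $j$. Two given indices share such a cell with probability $1/P_j$. For a cell $Q$, define

$$F_{b,j}(Q)=\sum_{i\in Q}v_b(i)h_{b,j}(i).$$

**Refinement.** Start from $Q_{b,0}=S_b$. At level $j$, obtain an estimate $Z_{b,j}$ of $F_{b,j}(Q_{b,j})$ as described below. Drop the block if the first entry fails the test $|Z_{b,j}^{(1)}|\ge1/B_j$.

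Otherwise, replace each entry by the $B_j$-th root of unity whose line through the origin is nearest to it. This gives a label $\hat h_{b,j}$. Put

$$\hat v_{b,j}=\operatorname{Re}\big(Z^{(1)}_{b,j}/\hat h^{(1)}_{b,j}\big),\qquad Q_{b,j+1}=\{i\in Q_{b,j}:h_{b,j}(i)=\hat h_{b,j}\}.$$

Drop the block if this set is empty. At the end, return any member of $Q_{b,L+1}$.

**Private and shared levels.** Let $R=\lceil\log_2 2K\rceil$. The levels $0$, $L$ and all $j\equiv1\pmod R$ are *private*. At these levels $Z_{b,j}$ is obtained by querying $F_{b,j}(Q_{b,j})$ directly. The other levels are *shared*.

Consider consecutive private levels $J'<J$, with all blocks finished at $J'$. Run through the slots $t=1-2^R,\dots,K$. In slot $t$, block $t$ takes its private level-$J$ measurement. Then query

$$\sum_j B_j^8\,F_{b_j,j}(Q_{b_j,j}),\qquad b_j=t+2^{J-1-j}, \tag{5}$$

once with the even and once with the odd levels $J'<j<J$. Blocks that are dropped or do not exist are omitted. If $A$ is the answer containing level $j$, define

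$$Z_{b_j,j}=B_j^{-8}\Big(A-\sum_{l>j}B_l^8\,\hat v_{b_l,J}\,\hat h_{b_l,l}\Big). \tag{6}$$

The sum runs over the higher terms of the same query. A term is taken as zero if its block is dropped before supplying the estimates.

This schedule is causal. The higher terms have $l\ge j+2$, so their blocks reach level $J$ by slot $t+2^{J-3-j}$. Block $b_j$ is next measured in slot $t+2^{J-2-j}$, which is later. If $j=J-1$, there are no higher terms and the block is next measured in slot $t+1$.

### 3.2. The filter

Rescale so that $\sigma_q=1$. With $C_1$ the integer constant of Theorem 1 below, a large constant $C_2$ and a small constant $c_0$, put

$$K=\lceil\log_2n\rceil,\qquad D=(2C_1+4)K,\qquad \Lambda_0=C_2K(s+\lambda D+m\sigma^2).$$

Time is divided into *periods* of $D$ steps. To *read* coordinate $i$ is to measure it alone, with noise variance $\sigma_0^2$. The estimate starts at $x_0$ and is frozen during each period. At the end of the period, every coordinate that was read is set to its latest reading.

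One sensor reads all coordinates cyclically. The others form two teams of $m'=\lfloor(m-1)/2\rfloor$ sensors. Each team has a counter $g$, which advances modulo $4K$ every $n$ periods. The two counters differ by $2K$. A team uses the parameter

$$\Lambda=2^{\max(K-g,\,0)}\Lambda_0. \tag{7}$$

In each period, every team member independently performs the following *job*.

1. Draw $\eta\in\{1,\frac12,\frac14,\dots\}$ with probability $(1-2^{-1/2})\sqrt\eta$. Draw $K$ independent blocks, each containing every index independently with probability $c_0\eta^2/\Lambda$. Run the batch search on the residual, with $N=\max(1,\max_b|S_b|)$.
2. Draw one more set in the same way, with probability $c_0/\Lambda$, and give its members independent random signs. For each of the $K$ binary digits of an index, query the signed sums of the residual over the members with digit 0 and with digit 1. Select the digit whose answer has the larger modulus. These digits specify one more index.
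3. In the last $K+1$ steps of the period, read the indices found.

By Theorem 1, step 1 takes at most $2C_1K$ queries, so the job fits in a period. The filter needs neither the active sets nor $\kappa$.

### 3.3. Performance Guarantees

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that, for any $\sigma_0\ge0$, the batch search uses at most*

$$C_1K\Big(1+\frac{\log\log4N}{\log2K}\Big)$$

*queries. If $i\in S_b$ satisfies $z_i\ne0$ and*

$$z_i^2\ge C_0\Big(\sum_{i'\in S_b\setminus\{i\}}z_{i'}^2+\sigma_0^2N\Big), \tag{8}$$

*then block $b$ returns $i$ with probability at least $3/4$. Nothing is assumed about the contents of the other blocks.*

A batch of $\log n$ searches therefore costs a constant number of queries per search. This leads to the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, in the model of Section 2 with $C\lambda\le m\le n$, the feedback filter satisfies*

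$$\mathcal E\le C\kappa(\log n)^4\Big(1+\frac sm\Big)\big(s\sigma_q^2+m\sigma^2\big). \tag{9}$$

*Its memory and its arithmetic work per step are polynomial in $n$ and do not grow with time.*

The following converses use standard Gaussian conditioning and a channel capacity argument of the kind in [18].

**Theorem 3.** *In the model of Section 2:*

*(a) Every filter has $\mathcal E\ge n\sigma_q^2/4$ if $m\le\lambda/2$, and $\mathcal E\ge s^2\sigma_q^2/(8m)$ if $m\le s/2$. This holds even with feedback, no noise and known active sets.*

*(b) Suppose that $m\sigma^2\ge s\sigma_q^2$ and $G=(n/s)^{\lambda/(m+\lambda)}\ge8$. Then every filter without feedback has $\mathcal E\ge Gs\sigma_q^2/1280$.*

To compare the theorems, take $\kappa$ bounded, $m\sigma^2=s\sigma_q^2$, $s\le n^{1/3}$ and $n$ large. The error (9) is then attainable with $C\lambda$ sensors and unattainable with $\lambda/2$. For $C\lambda\le m\le s/2$, it is within $O(\log^4n)$ of the worst-case error of the best filter that is told the supports. For $\lambda=s$, reaching (9) without feedback takes $\Omega(s\log n/\log\log n)$ sensors, whereas feedback needs $O(s)$.

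The search also improves on [2, 3] for a single snapshot. Write $x_{-s}$ for $x$ with its $s$ largest entries in modulus set to zero.

**Theorem 4.** *For $1\le s\le n$ and $0<\epsilon\le1$, a randomised polynomial-time algorithm takes*

$$O\Big(\frac s\epsilon\Big(1+\frac{\log\log4n}{\log(2s/\epsilon)}\Big)\Big)$$

*exact adaptive linear measurements of any fixed $x\in\mathbb R^n$. With probability at least $7/8$, it returns $\hat x$ with $\|\hat x-x\|\le(1+\epsilon)\|x_{-s}\|$.*

For fixed $\epsilon,c>0$ and $s\ge(\log n)^c$, this is $O(s)$ measurements. That order is optimal, since $s$ measurements are needed even when the support is known.

## 4. PROOFS

### 4.1. The batch search: proof of Theorem 1

Each passage between private levels has at most $K+2^R\le5K$ slots, with at most $6r$ queries per slot. There are $O(1+L/R)$ passages, and $L=O(\log\log4N)$. This gives the query count.

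Order the indices by decreasing $|z_i|$, breaking ties by index. The first member of a cell is its *leader*. It also leads every subcell that contains it. Throughout, $B$ is a sufficiently large absolute constant. For $1\le j\le L$ we have $P_j\ge B_j^{50}$, and hence $N\ge B_j^{25}$.

**Step 1: estimates for all cells at once.** Let $\xi$ be the Gaussian vector used to scale block $b$, and let $w$ be the noise variable of that query. Then

$$|\langle\xi,z\rangle|\le\nu_b\max(1,W),\qquad W=\|\xi\||w|/\sqrt N,\qquad \mathbb EW^2\le1.$$

The variable $\langle\xi,z\rangle$ is Gaussian with variance $\|z_{S_b}\|^2$. Its modulus is below $B_j^{-1/2}\|z_{S_b}\|$ with probability at most $B_j^{-1/2}$. Also $\mathbb P(W>B_j^{1/2})\le B_j^{-1}$. Therefore

$$\mathbb P(\|v_b\|>B_j)\le2B_j^{-1/2}. \tag{10}$$

For $j\ge1$, call $(b,j)$ *clean* if every level-$j$ cell $Q$, with leader $i$, satisfies

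$$|Q|\le NB_j^{-18},\qquad \|F_{b,j}(Q)-v_b(i)h_{b,j}(i)\|_\infty\le B_j^{-9}. \tag{11}$$

The expected number of ordered pairs of distinct indices sharing a cell is at most $N^2/P_j$. A cell violating the first condition contains at least $N^2B_j^{-36}/2$ such pairs. So that condition fails with probability at most $2B_j^{-14}$.

For the second condition, fix $v_b$, which is independent of the labels, and fix the level-$j$ cells. A uniform $B_j$-th root of unity $h$ has $\mathbb Eh=\mathbb Eh^2=0$. Each entry of the difference in (11) thus has fourth absolute moment at most

$$2\Big(\sum_{a\in Q\setminus\{i\}}v_b(a)^2\Big)^2\le2\sum_{a,a'\in Q,\ a\ne a'}v_b(a)^2v_b(a')^2 .$$

The inequality uses $v_b(a)^4\le v_b(a)^2v_b(i)^2$. Summing over the cells and averaging over the partition gives at most $2\|v_b\|^4/P_j$. If $\|v_b\|\le B_j$, Markov's inequality bounds the failure probability by $2rB_j^{4+36-50}$. Together with (10), this gives

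$$\mathbb P\big((b,j)\text{ is not clean}\big)\le3B_j^{-1/2}. \tag{12}$$

At any level $l$, the sum of $\|F_{b,l}(Q)\|^2$ over the cells has conditional mean $r\|v_b\|^2$. Hence also

$$\mathbb P\big(\max_Q\|F_{b,l}(Q)\|_\infty>B_j^2\big)\le3B_j^{-1/2}. \tag{13}$$

These events concern all cells, so they apply whichever cell the search selects.

**Step 2: locking onto a leader.** For $j\ge1$, call $(b,j)$ *accurate* if the block was dropped before level $j$, or if the leader $i$ of $Q_{b,j}$ satisfies

$$\|Z_{b,j}-v_b(i)h_{b,j}(i)\|_\infty\le\begin{cases}B_j^{-3},& j\text{ shared},\\ B_j^{-7},& j\text{ private}.\end{cases} \tag{14}$$

Suppose that $(b,j)$ is accurate and passes the modulus test. Then $|v_b(i)|\ge1/(2B_j)$, so each entry has relative error at most $1/B_j$. Its angular error is therefore less than $\pi/(2B_j)$. Since $B_j$ is odd, the roots of unity span distinct lines, spaced by $\pi/B_j$.

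It follows that $\hat h_{b,j}=h_{b,j}(i)$, that $i$ leads the next cell, and that $|\hat v_{b,j}-v_b(i)|$ obeys the bound in (14). If the next level is accurate, it passes its test too, because $1/(2B_j)-B_j^{-6}\ge1/B_{j+1}$. The block thus follows $i$ for as long as its levels stay accurate.

**Step 3: errors do not build up.** Let $p_j$ be the largest probability, over $b$, that $(b,j)$ is inaccurate. We claim that

$$p_j\le B_j^{-1/3}. \tag{15}$$

Except with probability $B_j^{-1/2}$, the $2r$ noise variables in the measurement for $(b,j)$ have modulus at most $B_j$. Assume that they do. If $j$ is private and $(b,j)$ is clean, then $\nu_b\ge\sigma_0\sqrt N$ and (11) bound the error by $(1+\sqrt2B_j)B_j^{-9}\le B_j^{-7}$.

Now let $j$ be shared, with $b=b_j$ in (5). Assume also the following, for the levels $l$ of that query:

- the pairs $(b_l,l)$ with $l\ge j$ are clean;
- for $l<j$, all level-$l$ cells of $b_l$ have $\|F_{b_l,l}\|_\infty\le B_j^2$;
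- for $l>j$, block $b_l$ is accurate at levels $l-1,\dots,J$.

A higher block that is present has passed its test at level $l-1$. By Step 2, it follows one leader up to level $J$. After the subtraction in (6), its term leaves at most

$$B_l^8\big(B_l^{-9}+B_J^{-7}\big)\le2/B_l .$$

The lower terms total at most $2B_j^4$, since $\sum_{l\le j-2}B_l^8\le2B_j^2$. By the triangle inequality for the row norm, the noise in each entry is at most

$$\sqrt2B_j\sum_lB_l^8\sqrt{|Q_{b_l,l}|/N}\le\sqrt2B_j(2B_j^2+1).$$

The non-leading members of the block's own cell contribute at most $1/B_j$. These errors sum to less than $B_j^5$. Division by $B_j^8$ gives (14).

Every higher term has $l\ge j+2$. The third assumption therefore involves only levels strictly above $j$, which is why the two parities are queried separately. The schedule is deterministic, so (12), (13) and a union bound give

$$p_j\le(3j+7)B_j^{-1/2}+\sum_{l>j}(l-j)p_l .$$

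Since $\sum_{l>j}(l-j)B_l^{-1/3}\le2B_j^{-2/3}$, downward induction proves (15).

**Step 4: a dominant coordinate.** Take $C_0=B^3$ and assume (8). Then $i$ leads $S_b$, and $\mathbb E\nu_b\le2|z_i|$. So $|v_b(i)|\ge2/B$ except with probability $4/B$.

Each entry of $\nu_bZ_{b,0}-z_ih_{b,0}(i)$ has second moment at most $z_i^2/C_0$. All entries therefore have relative error at most $1/B$, except with probability $r/B$. In that case level 0 passes its test and keeps $i$. If all later levels are accurate, level 1 also passes, and Step 2 keeps $i$ to the end.

The final cell of $i$ contains another index with probability at most $N/P_{L+1}\le P_{L+1}^{-1/2}\le B^{-50}$. The total failure probability is at most

$$\frac{r+4}B+\sum_{j\ge1}B_j^{-1/3}+B^{-50}\le\frac14 .\qquad\blacksquare$$

### 4.2. Stability for all time: proof of Theorem 2

At the end of period $\tau$, write the residual as $u(\tau)+d(\tau)$. Here $u_i$ is the sum of the innovations of coordinate $i$ since its last reading, and $-d_i$ is the noise of that reading. The initial state counts as an exact reading. Thanks to the cyclic sensor, every last reading is at most $n$ steps old.

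Let $H_\tau$ be the union of the active sets during period $\tau$. By (3),

$$|H_\tau|\le s+\lambda D,\qquad |H_\tau\setminus H_{\tau+1}|\le\lambda D. \tag{16}$$

Define the *load* and a noise threshold by

$$U(\tau)=\sum_i\min\big(u_i(\tau)^2,1\big),\qquad \rho=C_3\sigma_0\sqrt K.$$

We choose $c_0$ small and $C_3$ large, then $C_2$ large, and finally $C$ large. In particular $n\rho^2\le\Lambda_0/8$, and $n\ge C$ is large.

Fix a team, with parameter $\Lambda_\tau$ in period $\tau$. Call the period *valid* if

$$U(\tau-1)\le\Lambda_\tau,\qquad \|d(\tau-1)\|_\infty\le\rho/2 .$$

Validity is determined at the start of the period. Given the past and the innovations of the period, the searches of different jobs are independent.

**Lemma 1.** *Condition on the past of a valid period and on its innovations. If $i\notin H_\tau$ and $|u_i|\ge\rho$, then step 1 of a given job returns $i$ with probability at least*

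$$c_1K\min(|u_i|,1)^{5/2}/\Lambda_\tau,$$

*where $c_1>0$ depends only on $c_0$.*

*Proof.* Let $\eta$ be the largest power of two not exceeding $\min(|u_i|,1)$. The job draws it with probability at least $\sqrt\eta/4$. Condition on this draw and on $i\in S_b$, and put $p=c_0\eta^2/\Lambda_\tau$.

The probability that some block meets $H_\tau$, or that another block contains $i$, is at most $Kp(|H_\tau|+1)\le c_0$. Next consider

$$W=\sum_{a\in S_b\setminus\{i\}}\big(\min(u_a^2,1)+d_a^2\big)+\sigma_0^2\sum_{b'}|S_{b'}\setminus\{i\}| .$$

Its mean is at most $p(\Lambda_\tau+n\rho^2+Kn\sigma_0^2)\le3c_0\eta^2$. With probability at least $3/4$, therefore, $W\le12c_0\eta^2<1$. No term is then truncated, and the bracket in (8) is at most $24c_0\eta^2+\sigma_0^2$. On the other hand, $(u_i+d_i)^2\ge\max(\eta^2,\rho^2)/4$. Hence (8) holds.

When the blocks avoid $H_\tau$, the residual on them is constant during the period, and Theorem 1 applies. So, with conditional probability at least $1/2$, block $b$ is the only block containing $i$ and returns it. These events are disjoint for different $b$. Their total probability is at least $(\sqrt\eta/4)Kp/2$. ∎

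**Lemma 2.** *Let $\mathcal W$ consist of the periods $\max(1,\tau-n+1),\dots,\tau$, and suppose that the team's counter does not return to zero between them. Then*

$$\mathbb P\big(\text{all periods of }\mathcal W\text{ are valid and }U(\tau)>\Lambda_\tau/2\big)\le n^{-100}.$$

*Proof.* Write $\Lambda=\Lambda_\tau$. The team's parameter is at most $2\Lambda$ on $\mathcal W$. Put

$$\pi(z)=\frac{c_1K\min(|z|,1)^{5/2}}{2\Lambda},\qquad \psi_j(z)=\min(z^2,1)\,e^{-j\pi(z)/2}\,\mathbf 1_{\{|z|\ge\rho\}} .$$

For the analysis, keep an initially empty list of coordinates. In each period $a\in\mathcal W$, first reveal the innovations. Then reveal the team's jobs one at a time, deleting the coordinates returned by their step 1. At the end of the period, delete all coordinates that were read or belong to $H_{a+1}$, and then insert $H_a\setminus H_{a+1}$. The value $u_i$ does not change while $i$ is listed.

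Give a listed coordinate the weight $\psi_j(u_i)$, where $j$ counts the team's jobs in $\mathcal W$ still to be revealed. Let $V$ be the current total weight. Let $I$ be the sum of the weights inserted so far, each taken at its time of insertion.

A coordinate outside $H_{\tau+1}$ with $u_i(\tau)\ne0$ was active within the last $n$ steps and has not been read since. It is therefore on the final list. Consequently, at the end,

$$U(\tau)\le V+|H_{\tau+1}|+n\rho^2\le V+\Lambda/4. \tag{17}$$

*Deletions.* Put $\theta=1/(\lambda D)$. When a job is revealed, the change from $\psi_{j+1}$ to $\psi_j$ raises $V$ by at most $\frac12\sum\pi(u_i)\psi_j(u_i)$. The job deletes a weight $X\in[0,K]$. In a valid period, Lemma 1 shows that the conditional mean of $X$ is at least $\sum\pi(u_i)\psi_j(u_i)$.

Since $\theta X\le1$, we have $\mathbb Ee^{-\theta X}\le e^{-\theta\mathbb EX/2}$. Other deletions lower $V-I$, and insertions leave it unchanged. Thus $e^{\theta(V-I)}$, stopped at the start of the first invalid period, is a supermartingale. This gives

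$$\mathbb P(\text{all periods valid and }V-I>\Lambda/8)\le e^{-\theta\Lambda/8}. \tag{18}$$

*Insertions.* Condition on the past at the start of period $a$, and take $i\in H_a\setminus H_{a+1}$. Its inserted value is one of two variables.

The first is the value it would have if no job read it in this period. This is either identically zero or Gaussian with variance at least 1.

The second is the sum of its innovations after its last reading when some job does read it, and is zero otherwise. The time of that reading lies in the final $K+1$ steps and is determined before those steps begin. Given the history until then, this variable is also zero or Gaussian with variance at least 1.

Such Gaussians have density at most $1/2$. With $\beta=m'\pi(1)/2$, the conditional mean of the inserted weight is therefore at most

$$2\Big(e^{-\beta(\tau-a)}+\int_0^1z^2e^{-\beta(\tau-a)z^{5/2}}\,dz\Big).$$

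Now use (16), the bound $\sum_{k\ge0}e^{-kx}\le1+1/x$, and $\int_0^1z^{-1/2}dz=2$. These deterministic bounds, summed over all insertions, total at most

$$2\lambda D\Big(2+\frac3\beta\Big)=4\lambda D+\frac{24\lambda D}{c_1Km'}\Lambda\le\frac\Lambda{32}. \tag{19}$$

The last step holds because $D/K$ is constant and $m\ge C\lambda$.

The weight inserted in one period is at most $\lambda D=1/\theta$. Applying $e^x\le1+2x$ on $[0,1]$ period by period gives $\mathbb Ee^{\theta I}\le e^{\theta\Lambda/16}$. Hence $\mathbb P(I>\Lambda/8)\le e^{-\theta\Lambda/16}$. Since $\theta\Lambda\ge C_2K$, this bound, (17) and (18) prove the lemma. ∎

**The load at an arbitrary time.** Fix a period $\tau^*$ and select the team whose counter is then at least $2K$. Look back to the period in which its current cycle began, or to period 1 if that is later. This covers at most $4Kn$ periods.

Except with probability $n^{-30}$, all readings in these periods and in the preceding $n$ steps have noise at most $\rho/2$ in modulus. Put $Y=C_4\sqrt\kappa K$, with $C_4$ a large constant. With the same exceptional probability, every sum of consecutive innovations of one coordinate within one of these periods has modulus at most $Y$. Call a period with this property *regular*.

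While $g=0$, the load condition holds automatically, since $\Lambda\ge n$. It also holds in period 1. Thereafter $\Lambda_{\tau+1}\ge\Lambda_\tau/2$, so Lemma 2 carries it from each period to the next. A union bound gives an event $\mathcal G$, of probability at least $1-n^{-20}$, on which all these periods are valid and regular, and

$$U(\tau^*)\le\Lambda_0,\qquad \|d(\tau^*)\|^2\le n\rho^2. \tag{20}$$

Nothing was assumed about the load before the cycle began. This is what makes the bound uniform in $\tau^*$.

**Large coordinates.** The load does not control large values, and Lemma 1 does not cover coordinates that keep moving. Step 2 of the job handles both. Put $M=2Y+\rho$, and let $\Delta_i$ be the total innovation of coordinate $i$ in a period.

Condition on the past and the innovations of a valid, regular period with $\Lambda=\Lambda_0$. Suppose that $|u_i+\Delta_i|>M$. The residual at $i$ then has modulus at least $Y+\rho/2$ throughout the period.

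Given that the set $S$ of step 2 contains $i$, with probability at least $1/2$ it contains no other member of $H_\tau$ and satisfies

$$\sum_{a\in S\setminus\{i\}}\big(\min(u_a^2,1)+d_a^2+\sigma_0^2\big)\le\tfrac12 .$$

This follows from Markov's inequality, as in Lemma 1. In each of the $2K$ queries, the other coordinates and the noise then have total second moment at most $1+\sigma_0^2$. By Chebyshev's inequality, with probability at least $1/2$ all these disturbances are smaller than $(Y+\rho/2)/2$. Every digit is then correct.

One job therefore finds $i$ with probability at least $c_0/(4\Lambda_0)$. The team finds it with probability at least

$$\gamma=1-\Big(1-\frac{c_0}{4\Lambda_0}\Big)^{m'},\qquad\text{where}\qquad \frac1\gamma=O\Big(1+\frac{\Lambda_0}m\Big).$$

Let $f(z)=\max(|z|-M,0)^2$. Its derivative is 2-Lipschitz, so $\mathbb Ef(z+\Delta_i)\le f(z)+\operatorname{Var}\Delta_i$. A coordinate that is read in a regular period ends that period with $f(u_i)=0$.

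The selected team has $\Lambda=\Lambda_0$ in the last $n$ periods up to $\tau^*$. Let $\mathcal G_a\supseteq\mathcal G$ be the event that these periods are valid and regular up to period $a$. For such periods $a$, the preceding estimates give

$$\mathbb E\big[f(u_i(a));\mathcal G_a\big]\le(1-\gamma)\Big(\mathbb E\big[f(u_i(a-1));\mathcal G_{a-1}\big]+\operatorname{Var}\Delta_i(a)\Big).$$

Start this recursion from the period in which the cyclic sensor last read $i$, or from time zero. The initial term is zero in both cases. Since $\sum_i\operatorname{Var}\Delta_i(a)\le\kappa sD$, summation yields

$$\sum_i\mathbb E\big[f(u_i(\tau^*));\mathcal G\big]\le\kappa sD/\gamma. \tag{21}$$

**The total error.** We have $\|u\|^2\le2M^2U+2\sum_if(u_i)$. On $\mathcal G$, the load is at most $\min(n,\Lambda_0)$, so $M^2U\le8Y^2\Lambda_0+2n\rho^2$. By (20) and (21),

$$\mathbb E\big[\|u+d\|^2;\mathcal G\big]=O\big(\kappa K^2(1+s/m)\Lambda_0\big).$$

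In all cases, $\|u+d\|$ is at most the sum of the moduli of the innovation entries and rescaled noises of the last $n$ steps. Hence $(\mathbb E\|u+d\|^4)^{1/2}\le8n^4(\kappa+\sigma_0^2)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(\kappa+\sigma_0^2)$.

Between the ends of periods, the mean squared error grows by at most $\kappa sD$. Finally, $\Lambda_0=O(K^2(s+m\sigma^2))$. Restoring $\sigma_q$ gives (9). The filter stores only its estimate, its counters and the data of the current period, which proves the claim on work and memory. ∎

### 4.3. Converses: proof of Theorem 3

Take all active variances equal to $\sigma_q^2$.

**(a)** After $k$ adaptive linear measurements of an isotropic Gaussian vector in $\mathbb R^d$, its conditional law is isotropic Gaussian, with the same variance, on an affine subspace of dimension at least $d-k$. This follows by conditioning on one measurement at a time.

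For the first claim, activate $\lambda$ new coordinates in each of $\lfloor n/\lambda\rfloor$ steps. The final state has $d\ge n/2$ independent Gaussian coordinates, and every measurement is an affine function of them. There are at most $d/2$ measurements, so the error is at least $n\sigma_q^2/4$.

For the second claim, keep one support of size $s$ for $t=\lfloor s/(2m)\rfloor\ge s/(4m)$ steps. Whenever a row $\phi$ is used, reveal all of $\langle\phi,q_1\rangle,\dots,\langle\phi,q_t\rangle$. The same conditioning leaves the $t$ innovations independent and untouched on a common subspace of dimension at least $s/2$. The error is at least $ts\sigma_q^2/2$.

**(b)** Let $d$ be the largest multiple of $\lambda$ not exceeding $sG/8$, so that $d\ge sG/16$. Take $d$ disjoint groups of $N=\lfloor n/d\rfloor\ge n/(2d)$ coordinates. Activate one uniformly chosen coordinate in each group, once, at the rate of $\lambda$ groups per step. We may take $x_0=0$.

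The covariance of $x_t$ is at most $(\sigma_q^2/N)I$. The rows are independent of the signal, so each measurement has signal-to-noise ratio at most $2d\sigma_q^2/(m\sigma^2)\le G/4$. Given the matrices, the information that the data carry about the positions is thus at most

$$\frac{md}{2\lambda}\log(1+G/4)<\frac{md}{2\lambda}\log G. \tag{22}$$

Suppose that the error at time $d/\lambda$ is at most $d\sigma_q^2/80$. Guess each position by the entry of $\hat x$ of largest modulus in its group. A wrong guess at amplitude $a$ costs squared error at least $a^2/2$. The average probability of a wrong guess is therefore at most $\mathbb P(|a|<\sigma_q/2)+1/10<1/2$.

By Fano's inequality and the independence of the positions, the information is at least

$$\frac d2\log\frac N4\ge\frac d2\log\frac n{sG}=\frac{md}{2\lambda}\log G .$$

This contradicts (22). Some fixed support sequence therefore has error above $d\sigma_q^2/80\ge Gs\sigma_q^2/1280$. ∎

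### 4.4. One snapshot: proof of Theorem 4

We use the outer iteration of [19, 2]. Put $s_0=s$, $s_{a+1}=\lfloor s_a/4\rfloor$ and $\epsilon_a=\epsilon2^{-a-1}$, and stop when $s_a=0$.

In round $a$, let $z$ be $x$ with the coordinates already read set to zero. Assign the indices independently and uniformly to $K_a=\lceil8C_0s_a/\epsilon_a\rceil$ blocks. Run the batch search with $\sigma_0=0$ and $N=n$. Do this $a+6$ times independently, and then read all returned coordinates exactly.

Let $E_a=\|z_{-s_a}\|^2$. Call one of the $s_a$ largest coordinates *heavy* if $z_i^2>\epsilon_aE_a/s_a$. A heavy coordinate shares its block with another of the $s_a$ largest with probability at most $1/8$. The remaining energy in its block has mean at most $E_a/K_a$, and so exceeds $z_i^2/C_0$ with probability at most $1/8$. By Theorem 1, each repetition finds it with probability at least $1/2$.

By Markov's inequality, more than $s_a/4$ heavy coordinates are missed with probability at most $2^{-a-4}$. Otherwise $E_{a+1}\le(1+\epsilon_a)E_a$. With probability at least $7/8$ all rounds succeed, and the final squared error is at most

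$$e^\epsilon\|x_{-s}\|^2\le(1+\epsilon)^2\|x_{-s}\|^2.$$

Finally, $K_a=O(2^{-a}K_0)$ and $K_a/\log2K_a=O(2^{-a/2}K_0/\log2K_0)$. Summing the costs given by Theorem 1 completes the proof. ∎

## 5. CONCLUSIONS

With feedback, sparse Gaussian innovations of comparable variance can be tracked indefinitely with a constant number of sensors per support change and polylogarithmic overhead in the error. The saving comes from sharing measurements between searches and delaying their cancellation. The same device gives the optimal order $O(s)$ for adaptive recovery of one snapshot when $s\ge(\log n)^{\Omega(1)}$.

The results are theoretical. The constants are large, and the exponent of $\log n$ has not been optimised. The sensors must be able to realise any row of the permitted energy, so point samples of a field that is sparse in a fixed transform are not covered. We do not know whether the lower limit on the active variances can be removed, or whether Theorem 4 is tight for very small, growing $s$.
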